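# Signatures without Sparsity: Sharp Limits of In-Context Lasso in Path Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent guarantees for in-context learning in path space assume that the target is close to a sparse linear combination of signature coordinates. We determine the cost of this assumption for Asian and basket options, with no restriction on the truncation level or the coefficients. For any payoff function, the best $s$ coordinates perform essentially like a univariate polynomial of degree $\Theta(\log s)$. For calls, the optimal uniform error is $\Theta(1/\log s)$, and the optimal mean square error for Brownian baskets is $\Theta((\log s)^{-3/2})$.

As a consequence, signature Lasso learns a basket call of unknown strike no faster than $(\log N)^{-3/2}$ from $N$ demonstrations. This remains true when the demonstrations are dependent segments of a diffusion with unit volatility. On Brownian inputs, a two-layer transformer learns the same task at rate $1/N$.

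## 1 Introduction

**In-context learning with signatures.** Cheng, Guo and Hambly [4] construct a transformer that runs the Lasso on $P$ signature features of $N$ demonstration paths. Their Theorem 3.2 bounds its prediction error by

$$
C\Big(\epsilon^2+\frac{\sigma^2s\log(PN)}N+\frac1{PN^2}\Big)+\epsilon_{\rm TF}^2. \tag{1.1}
$$

Here $\sigma$ is the noise level and $\epsilon_{\rm TF}$ is the tolerance of the construction. The parameters $\epsilon$ and $s$ come from their Assumption 2: each target is uniformly within $\epsilon$ of a linear combination of $s$ signature coordinates. Universality of the signature allows $\epsilon$ to be small. The rate in (1.1), however, depends on how quickly $s$ must then grow.

**Truncation and sparsity.** Existing approximation rates concern the truncation level. Horvath et al. [9] obtain matching upper and lower bounds for smooth functionals of diffusions, and Abi Jaber et al. [1] obtain sharp rates under growth conditions on the coefficients. Since the number of features is exponential in the level, Lasso selection is proposed as a remedy. Its analyses [4, 8, 9] take sparsity as a hypothesis.

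A lower bound on the level does not exclude this remedy. A European call on one asset needs level of order $1/\epsilon$, but only one coordinate per level. In addition, signature coordinates are far from orthogonal, so a few long words with large, cancelling coefficients might replace many short ones. This raises the question: *for standard payoffs, can selecting coordinates do substantially better than keeping all of them up to some level?*

**Our work.** For Asian and basket options, we show that it cannot.

- In the uniform norm of Assumption 2, we bound the best $s$-term error on both sides by polynomial approximation errors at degrees of order $\log s$ (Theorem 3.1). A call needs $s=\exp(\Theta(1/\epsilon))$, and a polynomial rate in $s$ forces the payoff to be analytic. For calls, (1.1) is therefore never of smaller order than $(\log N)^{-2}$.
- We prove a corresponding theorem in $L^2$ for baskets of two or more independent Brownian motions, for both Stratonovich and Itô signatures (Theorem 3.3).
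- We show that the logarithmic rate is a property of the estimator itself. It applies to every sparse signature learner, including under dependent demonstrations (Theorem 3.4). The architecture of [4], with different weights, attains the parametric rate on Brownian inputs (Corollary 3.5).

To our knowledge, these are the first lower bounds for sparse signature approximation that allow arbitrary levels and coefficients.

Several ingredients have precedents. Passing from degree to sparsity is a theme of Boolean complexity [3, 12]. Playing rank against a spectral norm is familiar from Forster [7], and Eldan and Shamir [6] use Fourier analysis to treat networks with unbounded weights. Guo et al. [8] describe the correlations of Brownian signature coordinates, including an odd–even structure in the Stratonovich case. The main new steps here are the two counting arguments for words, Lemmas 4.1 and 5.1, whose bounds do not depend on word length.

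## 2 Preliminaries

### 2.1 Sparse Signature Functionals

Let $x:[0,1]\to\mathbb R^d$ start at zero. For a word $w$ over $\{0,\dots,d\}$, let $S^w(x)$ be the corresponding iterated integral of $(t,x_t)$, with the letter $0$ denoting time. Stochastic integrals are Stratonovich unless stated otherwise. For $s\ge2$, define

$$
\Sigma_s:=\Big\{\sum_{j=1}^s\beta_jS^{w_j}:\ \beta_j\in\mathbb R,\ w_j\text{ words of any length}\Big\}.
$$

For a concatenation of paths, and for a line segment with increment $\Delta\in\mathbb R^{d+1}$, respectively,

$$
S^w(x*x')=\sum_{w=w'w''}S^{w'}(x)S^{w''}(x'),\qquad S^{i_1\cdots i_k}=\frac{\Delta^{i_1}\cdots\Delta^{i_k}}{k!}. \tag{2.1}
$$

The first formula is Chen's identity. A *run* of a word is a maximal block of equal letters.

The coordinates up to level $M$ are spanned by the $(d+1)^M$ *pruned* coordinates, whose words do not end in $0$ [2, 4]. Let $\ell$ be a linear combination of coordinates of level at most two. The shuffle identity then shows that, for a polynomial $Q$,

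$$
\deg Q\le\frac{\log s}{2\log(d+1)}\quad\Longrightarrow\quad Q\circ\ell\in\Sigma_s. \tag{2.2}
$$

Our upper bounds use only (2.2), while our lower bounds allow all words. The results thus hold with or without pruning.

### 2.2 Polynomial Approximation

For $g\in C[-1,1]$, let $E_n(g;\theta)$ be the error of best uniform approximation on $[-\theta,\theta]$ by polynomials of degree at most $n$.

Let $\varphi$ be the standard normal density and $H_k$ the Hermite polynomials orthonormal for $\varphi$. For $g=\sum_kg_kH_k\in L^2(\varphi)$, put $R_n(g):=\sum_{k>n}g_k^2$.

The letters $c,C$ denote positive constants that may change between occurrences and never depend on $s$ or $N$.

## 3 Theory of Sparse Signature Approximation

### 3.1 Uniform Approximation of Asian and Basket Payoffs

We consider two settings.

- **(A) Asian option.** Here $d=1$, $\mathcal X$ is the set of continuous piecewise linear paths of total variation at most one, and $\ell(x)=\int_0^1x_t\,dt$.
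- **(B) Basket option.** Here $d=2$, $\mathcal X$ is the set of Lipschitz paths with $|\dot x^1|+|\dot x^2|\le1$, and $\ell(x)=x^1_1+x^2_1$.

In both, $\ell$ takes values in $[-1,1]$ and is a sum of at most two signature coordinates. The set in (B) is compact in $p$-variation for every $p>1$. Define

$$
\epsilon_s(g):=\inf_{F\in\Sigma_s}\ \sup_{x\in\mathcal X}|F(x)-g(\ell(x))|.
$$

**Theorem 3.1 (Sparsity versus degree).** *In settings (A) and (B), for every $\theta\in(0,1)$ there is a constant $C_\theta$ such that, for all $g\in C[-1,1]$ and $s\ge2$,*

$$
E_{C_\theta\log s}(g;\theta)-\frac{C_\theta\|g\|_\infty}{s}\ \le\ \epsilon_s(g)\ \le\ E_{c\log s}(g;1),
$$

*where $c=1/(2\log3)$.*

The upper bound is attained by truncation. Up to the restriction to a subinterval and the additive term, free selection of words gains only a constant factor in the degree.

**Corollary 3.2.** *In both settings:*

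1. *If $g(t)=(t-K)_+$ with $|K|<1$, then $\epsilon_s(g)\asymp1/\log s$.*
2. *If $\epsilon_s(g)=O(s^{-\alpha})$ for some $\alpha>0$, then $g$ is real analytic on $(-1,1)$. Conversely, analyticity on $[-1,1]$ gives such a rate.*
3. *Fix $\sigma>0$ and a call as in part 1. If a task class contains this call and satisfies Assumption 2 of [4], then $\epsilon^2+\sigma^2s/N\ge c(\log N)^{-2}$ for all $N\ge2$.*

### 3.2 Mean Square Approximation on Brownian Paths

From now on in this section, $d\ge2$ and $a\in\mathbb R^d$ is a unit vector with at least two nonzero entries. Set

$$
\ell(x)=\int_0^1h(t)\langle a,dx_t\rangle,\qquad h\equiv1\quad\text{or}\quad h(t)=\sqrt3\,(1-t). \tag{3.1}
$$

These are the European and Asian baskets, scaled so that $\ell(W)$ is standard normal for a standard Brownian motion $W$.

**Theorem 3.3 (Brownian baskets).** *There are constants $c,C$, depending only on $a$, such that for all $g\in L^2(\varphi)$ and $s\ge2$,*

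$$
\tfrac12R_{C\log s}(g)\ \le\ \inf_{F\in\Sigma_s}\mathbb E\big(F(W)-g(\ell(W))\big)^2\ \le\ R_{c\log s}(g).
$$

*For $g(t)=(t-K)_+$, both bounds are of order $(\log s)^{-3/2}$, locally uniformly in $K$. The same statements hold for the Itô signature.*

For example, approximating $\max(W_1^1,W_1^2)=W^2_1+(W^1_1-W^2_1)_+$ within $\epsilon$ in $L^2$ takes $\exp(\Theta(\epsilon^{-4/3}))$ coordinates. For $\max(W^1_1,0)$, the first $O(\epsilon^{-4/3})$ words of the form $1\cdots1$ suffice.

### 3.3 Limits of In-Context Lasso

**Problem formulation.** Let

$$
dZ_t=b(Z_t)\,dt+dW_t,\qquad Z_0=z_0,
$$

where $b$ is globally Lipschitz and $\sup_t\mathbb E|b(Z_t)|<\infty$. This includes Brownian motion and the dissipative diffusions of [4, Proposition 3.3] with identity diffusion matrix.

The observed paths are $X_i=(Z_{i-1+t}-Z_{i-1})_{0\le t\le1}$. A task is a strike $K\in[-1,1]$, with labels

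$$
Y_i=f_K(X_i)+\xi_i,\qquad f_K(x):=(\ell(x)-K)_+.
$$

The $\xi_i$ are i.i.d., centered, $\sigma$-sub-Gaussian and independent of $Z$. The risk of a prediction $\widehat y$, averaged over tasks, is

$$
\mathcal R(\widehat y):=\frac12\int_{-1}^1\mathbb E_K\big(\widehat y-f_K(X_{N+1})\big)^2\,dK.
$$

An *$s$-sparse learner* measurably chooses $\widehat F\in\Sigma_s$ from $(X_i,Y_i)_{i\le N}$ and independent randomness, and predicts $\widehat y=\widehat F(X_{N+1})$.

**Theorem 3.4 (Lower bound for sparse learners).** *There is $c>0$, depending only on $a,h,b,z_0$, such that for all $N\ge1$ and $s\ge2$, every $s$-sparse learner satisfies*

$$
\mathcal R(\widehat y)\ge c(\log s)^{-3/2}.
$$

A Lasso problem always has a solution with at most $N$ nonzero coefficients [16]. Such a solution has risk at least $c(\log N)^{-3/2}$, however the level, the penalty and the feature scaling are chosen from the demonstrations.

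The next result shows that this rate is sharp and extends it to inexact solutions. Write

$$
J_\lambda(\beta)=\frac1{2N}\sum_{i\le N}\Big(\sum_w\beta_wS^w(X_i)-Y_i\Big)^2+\lambda\|\beta\|_1.
$$

**Corollary 3.5 (Transformers versus in-context Lasso).** *Let $b=0$, fix $\sigma$ and $A>0$, and let $N$ be sufficiently large.*

1. *A two-layer, one-head transformer with the architecture and prompt format of [4], using the level-two signature, has risk at most $C(\sigma^2/N+1/N^2)$.*
2. *The optimal risk among $N$-sparse learners is of order $(\log N)^{-3/2}$.*
3. *Let $\widehat\beta$ be finitely supported, computed from the demonstrations, and satisfy $J_\lambda(\widehat\beta)\le J_\lambda(0)$ for some $\lambda\ge N^{-A}$. Then $\sum_w\widehat\beta_wS^w(X_{N+1})$ has risk at least $c(\log N)^{-3/2}$.*

Part 3 covers proximal-gradient descent started at zero. By the triangle inequality, it extends to any predictor that reproduces such an iterate's prediction within $o((\log N)^{-3/4})$ in $L^2$. The transformer of [4] is designed to do this when its tolerance is small.

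Thus mean square error $\epsilon^2$ requires $\exp(\Omega(\epsilon^{-4/3}))$ demonstrations for in-context Lasso, while $O(\epsilon^{-2})$ suffice for the same architecture. A gap in the same direction appears in the option experiments of [4], although their data lie outside our model.

## 4 Proof of Theorem 3.1

The upper bound follows from (2.2). For the lower bound, we average $F\in\Sigma_s$ over random paths with a prescribed value of $\ell$. We show that the resulting function of one variable has almost no frequencies above $C\log s$, and is therefore close to a polynomial of comparable degree. Constants in this section depend only on $\theta$.

### 4.1 Step I: Construction of Random Staircases

Fix an integer $k\ge2$ and put

$$
m=4k,\qquad n=3m,\qquad \eta=\frac{1-\theta}2,\qquad \delta=\frac\eta{2n+1}.
$$

Take independent uniform random variables

$$
U\in[-1+\eta,1-\eta],\qquad y_0,\dots,y_n\in[\delta/2,\delta],\qquad u_i,v_i\in[0,1]\quad(1\le i\le m).
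$$

With the plus sign in (A) and the minus sign in (B), define

$$
z_i=\delta u_iv_i,\qquad z_{m+i}=\pm\delta u_i(1-v_i),\qquad z_{2m+i}=\delta(1-u_i). \tag{4.1}
$$

The time-augmented path $X$ consists of line segments labelled $U,y_0,z_1,y_1,\dots,z_n,y_n$, in this order. Their increments are as follows, with time listed first.

| Setting | $U$ | $y_j$ | $z_j$ | Final segment |
|---|---|---|---|---|
| (A) | $(0,U)$ | $(0,y_j)$ | $(z_j,0)$ | $(1-m\delta,0)$ |
| (B) | $(1-\eta,U,0)$ | $(\delta,y_j,0)$ | $(\delta,0,z_j)$ | none |

The total duration is one in both cases. In (B), $X\in\mathcal X$. In (A), replacing the vertical segments by steep ramps and rescaling time gives paths in $\mathcal X$. By (2.1), $F$ and $\ell=S^{10}$ are continuous in the segment increments. Any bound for $|F-g\circ\ell|$ on $\mathcal X$ therefore also holds at $X$.

We need three properties of $\ell=\ell(X)$.

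- **(P1)** Its density equals $1/(2(1-\eta))$ on $[-\theta,\theta]$.
- **(P2)** Given $U,u,v$, it is affine in $(y_0,\dots,y_n)$, with all slopes at least $1/2$.
- **(P3)** Given $U,y$, it equals a constant plus $\sum_{i\le m}(\alpha_iu_iv_i+\alpha_i'u_i)$, where $|\alpha_i|\ge c/k$.

In (B), $\ell=U+\sum_jy_j+\sum_jz_j$, so the slopes are one and $\alpha_i=2\delta$. In (A),

$$
\ell=U+\sum_{j=0}^ny_j(1-z_1-\dots-z_j).
$$

Here the slopes are at least $1-m\delta\ge1/2$, and

$$
|\alpha_i|=\delta(y_i+\dots+y_{m+i-1})\ge m\delta^2/2\ge c/k.
$$

In both cases $\ell-U$ is independent of $U$ and bounded by $\eta$ in absolute value, which gives (P1).

By (2.1), $S^w(X)$ is a polynomial in the formal variables $U,y,z$. It may have arbitrarily many monomials. The following lemma limits how they can differ.

**Lemma 4.1 (Few exponent vectors).** *Fix a word $w$ and a set $J\subseteq\{1,\dots,n\}$. Among the monomials of $S^w(X)$ that contain both $y_{j-1}$ and $y_j$ for every $j\in J$, the exponent vector of $(z_j)_{j\in J}$ takes at most $2^{2n+1}$ values.*

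*Proof.* Let $\star$ be the letter $0$ in (A) and the letter $2$ in (B). Each monomial arises by cutting $w$ into consecutive, possibly empty blocks, one for each segment. The exponent of $y_j$ counts the letters $1$ in its block, which contains no $\star$. The exponent of $z_j$ counts the letters $\star$ in its block, which contains no $1$.

Delete from $w$ all letters other than $1$ and $\star$. At most $n+1$ segments can receive a $\star$, and the letters $\star$ received by one segment lie in a single run. So the remaining word has at most $n+1$ runs of $\star$, unless $S^w(X)$ vanishes identically.

For $j\in J$, both neighbours of segment $z_j$ receive a letter $1$. Hence $z_j$ receives either no $\star$ or one entire run. Runs are assigned to segments in order. The exponent vector is therefore determined by the subset of $J$ that receives runs and the subset of runs received. There are at most $2^n\cdot2^{n+1}$ such pairs of subsets. ∎

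### 4.2 Step II: Fourier Decay of Sparse Functionals

**Lemma 4.2 (Logarithmic bandwidth).** *There is $C_0\ge1$, independent of $k$, such that for all $F\in\Sigma_s$ and $\omega\ne0$,*

$$
\big|\mathbb E[F(X)e^{\mathrm i\omega\ell(X)}]\big|\le\sqrt s\,\Big(\frac{C_0k}{|\omega|}\Big)^k\|F(X)\|_{L^2}.
$$

*Proof.* Let $\mathbb E_j$ denote integration over $y_j$. Consider the Hoeffding decomposition

$$
F=\sum_{T\subseteq\{0,\dots,n\}}F_T,\qquad F_T:=\prod_{j\in T}(\mathrm{Id}-\mathbb E_j)\prod_{j\notin T}\mathbb E_j\,F.
$$

Each $F_T$ is an orthogonal projection of $F$, so $\|F_T\|_{L^2}\le\|F\|_{L^2}$.

*Case 1: $|T^c|\ge k$.* The function $F_T$ does not depend on $y_j$ for $j\notin T$. By (P2), integrating $e^{\mathrm i\omega\ell}$ over any one of these variables produces a factor of modulus at most $8/(\delta|\omega|)$. Using $k$ of them,

$$
|\mathbb E[F_Te^{\mathrm i\omega\ell}]|\le(Ck/|\omega|)^k\|F\|_{L^2}.
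$$

*Case 2: $|T^c|<k$.* Call $i\le m$ good if $j-1,j\in T$ for all $j\in\{i,m+i,2m+i\}$. Each element of $T^c$ spoils at most two indices, so we can choose a set $I$ of $2k$ good ones. Let $J=\bigcup_{i\in I}\{i,m+i,2m+i\}$, and condition on all variables except $u_I=(u_i)_{i\in I}$ and $v_I=(v_i)_{i\in I}$.

The operator $\mathrm{Id}-\mathbb E_j$ annihilates monomials that do not contain $y_j$, and none of the operators changes the exponents of $z$. By Lemma 4.1, $F_T$ is now a linear combination of at most $r=2^{2n+1}s$ monomials in $(z_j)_{j\in J}$. By (4.1), each is a function of $u_I$ times a function of $v_I$. Thus $F_T(u_I,v_I)$ is a kernel of rank at most $r$.

For any bounded kernel $\mathsf K$, the singular value decomposition of $F_T$ and the Cauchy–Schwarz inequality give

$$
\Big|\iint F_T\,\mathsf K\,du_I\,dv_I\Big|\le\sqrt r\,\|F_T\|_{L^2(du_I\,dv_I)}\|\mathsf K\|_{\rm op}. \tag{4.2}
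$$

Take $\mathsf K=e^{\mathrm i\omega\ell}$. By (P3), it equals $\prod_{i\in I}e^{\mathrm i\omega\alpha_iu_iv_i}$ times a function of $u_I$ of modulus one. By Plancherel's theorem, the kernel $e^{\mathrm i\omega\alpha uv}$ has operator norm at most $(2\pi/|\omega\alpha|)^{1/2}$ on $L^2[0,1]$. Operator norms multiply under tensor products, so $\|\mathsf K\|_{\rm op}\le(Ck/|\omega|)^k$. Averaging (4.2) over the conditioning yields

$$
|\mathbb E[F_Te^{\mathrm i\omega\ell}]|\le2^{n+1}\sqrt s\,(Ck/|\omega|)^k\|F\|_{L^2}.
$$

Finally, sum over the $2^{n+1}$ sets $T$ and recall that $n=12k$. ∎

### 4.3 Step III: Reduction to Polynomial Approximation

Normalize $\|g\|_\infty=1$, and let $F\in\Sigma_s$ have uniform error $\epsilon$. Since $0\in\Sigma_s$, we may assume $\epsilon\le1$, so that $|F(X)|\le2$. Take $k=\lceil\log s\rceil+1$. With $\varrho$ the density of $\ell(X)$, define

$$
\widetilde g(t):=2(1-\eta)\varrho(t)\,\mathbb E[F(X)\mid\ell(X)=t],\qquad \Phi(\omega):=\int\widetilde g(t)e^{\mathrm i\omega t}\,dt.
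$$

By Lemma 4.2,

$$
|\Phi(\omega)|\le4\min\{1,\sqrt s\,(C_0k/|\omega|)^k\}.
$$

Hence $\Phi$ is integrable, and $\widetilde g$ has the continuous version $\frac1{2\pi}\int\Phi(\omega)e^{-\mathrm i\omega t}d\omega$. By (P1), $|\widetilde g-g|\le\epsilon$ on $[-\theta,\theta]$.

Let $\Omega=e^2C_0k$. The frequencies $|\omega|>\Omega$ contribute at most

$$
\frac4\pi\sqrt s\,e^{-2k}\frac{\Omega}{k-1}\le\frac Cs.
$$

For $|\omega|\le\Omega$, replace $e^{-\mathrm i\omega t}$ by the first $D=\lceil e^2\Omega\rceil$ terms of its Taylor series. For $|t|\le1$, the remainder is at most $\Omega^D/D!\le e^{-D}$. The integral therefore changes by at most $\frac4\pi\Omega e^{-D}\le C/s$.

Taking real parts gives a polynomial of degree less than $D\le C\log s$ that is within $\epsilon+C/s$ of $g$ on $[-\theta,\theta]$. This proves Theorem 3.1. ∎

## 5 Proofs of Theorems 3.3 and 3.4

Staircases have Wiener measure zero, so the Brownian results need a different argument. We split each Wiener chaos according to the order in which the coordinates are integrated. A basket spreads over exponentially many of the resulting subspaces, and one word can reach only an exponentially small share of its mass.

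### 5.1 Step I: Chaos Patterns of a Word

Let $W$ be a standard Brownian motion on $[0,\tau]$, for any $\tau>0$. A *pattern* is a word $v=v_1\cdots v_k$ over $\{1,\dots,d\}$. Let $\mathcal H_v$ be the space of iterated Itô integrals

$$
\int_{0<t_1<\dots<t_k<\tau}f(t_1,\dots,t_k)\,dW^{v_1}_{t_1}\cdots dW^{v_k}_{t_k},\qquad f\in L^2.
$$

The empty pattern corresponds to the constants. By the Itô isometry, these spaces are mutually orthogonal. For a set $V$ of patterns, let $\Pi_V$ be the orthogonal projection onto $\mathcal H_V:=\bigoplus_{v\in V}\mathcal H_v$. Put $p_i=a_i^2$ and $p(v)=\prod_jp_{v_j}$.

**Lemma 5.1 (Few patterns).** *There are $\rho>1$ and $C$, depending only on $a$, with the following property. For any $s$ words, there is a set $V$ of patterns such that $S^{w'}(W)\in\mathcal H_V$ for every suffix $w'$ of any of these words, and*

$$
\sum_{v\in V}p(v)\rho^{|v|}\le Cs. \tag{5.1}
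$$

*This holds for both Stratonovich and Itô signatures.*

*Proof.* Let $\bar w$ be $w$ with its zeros deleted. The Itô coordinate of $w$ lies in $\mathcal H_{\bar w}$. By the conversion formula [11, Chapter 5], the Stratonovich coordinate is a linear combination of Itô coordinates of words obtained from $w$ by replacing disjoint adjacent pairs $ii$, $i\ne0$, by $0$. Each of its patterns thus arises by shortening the runs of $\bar w$ by even amounts.

Define the *skeleton* $o(w)=o_1\cdots o_t$ by keeping one letter from each odd run of $\bar w$ and discarding the even runs. Let $\mathcal D$ be the set of concatenations of pairs $11,\dots,dd$, including the empty word. Every pattern of $S^w$ belongs to

$$
L(o):=\{u_1o_1u_2o_2\cdots u_to_tu_{t+1}:\ u_j\in\mathcal D\},\qquad o=o(w).
$$

Working from left to right, move any final pairs $o_jo_j$ of $u_j$ to the front of $u_{j+1}$. This does not change the pattern. We may therefore require that $u_j$ does not end in $o_jo_j$, for each $j\le t$.

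Let $\mu=\sum_ip_i^2<1$, and suppose $\mu\rho^2<1$. Under the weight $p(u)\rho^{|u|}$, the set $\mathcal D$ has total weight $1/(1-\mu\rho^2)$. Its elements that do not end in $ii$ have total weight $(1-p_i^2\rho^2)/(1-\mu\rho^2)$. Consequently,

$$
\sum_{v\in L(o)}p(v)\rho^{|v|}\le\frac1{1-\mu\rho^2}\prod_{j=1}^t\gamma_{o_j}(\rho),\qquad \gamma_i(\rho):=\frac{p_i\rho(1-p_i^2\rho^2)}{1-\mu\rho^2}. \tag{5.2}
$$

Every $p_i$ is less than one, and $\mu\le p_i^2+(1-p_i)^2$. Hence $1-\mu\ge2p_i(1-p_i)$, which gives

$$
\gamma_i(1)\le\frac{1+p_i}2<1.
$$

By continuity, we can fix $\rho>1$ with $\mu\rho^2<1$ and $\gamma:=\max_i\gamma_i(\rho)<1$. The sum in (5.2) is then at most $C\gamma^t$.

Now let $w'$ be a suffix of $w$. All runs of $\overline{w'}$, except possibly the first, are runs of $\bar w$. Deleting the first letter of a nonempty $o(w')$ therefore leaves a suffix of $o(w)$. So the suffixes of $w$ have at most $d$ distinct skeletons of each length.

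Let $V$ be the union of $L(o(w'))$ over all suffixes of the $s$ words. Its weight is at most $sdC\sum_{t\ge0}\gamma^t$, which proves (5.1). ∎

Let $G=\int_0^\tau\widetilde h(t)\langle a,dW_t\rangle$, where $\|\widetilde h\|_{L^2[0,\tau]}=1$. Itô's formula for Hermite polynomials [13, Proposition 1.1.4] states that

$$
H_k(G)=\sqrt{k!}\int_{t_1<\dots<t_k}\prod_{j=1}^k\widetilde h(t_j)\langle a,dW_{t_j}\rangle.
$$

The component of $H_k(G)$ in $\mathcal H_v$ thus has squared norm $p(v)$ when $|v|=k$, and vanishes otherwise. For $V$ as in Lemma 5.1, we obtain

$$
\pi_k:=\|\Pi_VH_k(G)\|_{L^2}^2,\qquad\sum_k\rho^k\pi_k\le Cs. \tag{5.3}
$$

*Proof of Theorem 3.3.* Take $\tau=1$ and $G=\ell(W)$. Given $F\in\Sigma_s$, apply Lemma 5.1 to its words. Since $F\in\mathcal H_V$ and $\Pi_V$ preserves each chaos,

$$
\mathbb E(F-g(G))^2\ge\|(\mathrm{Id}-\Pi_V)g(G)\|_{L^2}^2=\sum_kg_k^2(1-\pi_k).
$$

By (5.3), $\pi_k\le1/2$ for $k>C\log s$. This gives the lower bound. The upper bound follows from (2.2). It also holds in the Itô case, because the two Brownian signatures truncated at a given level have the same span.

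For $g(t)=(t-K)_+$ and $k\ge2$, integrating by parts twice gives

$$
g_k=\frac{\varphi(K)H_{k-2}(K)}{\sqrt{k(k-1)}}.
$$

Locally uniformly in $K$, the Hermite polynomials satisfy [15, §8.22]

$$
H_k(K)=\Big(\frac2{\pi k}\Big)^{1/4}e^{K^2/4}\Big[\cos\Big(K\sqrt{k+\tfrac12}-\frac{k\pi}2\Big)+o(1)\Big].
$$

Consecutive phases differ by $\pi/2+o(1)$. Thus $g_k^2+g_{k+1}^2\asymp k^{-5/2}$ for large $k$, and $R_n(g)\asymp(1+n)^{-3/2}$. ∎

### 5.2 Step II: Fourier Decay below $L^2$

To allow a change of measure, we need an estimate in a norm weaker than $L^2$. Let $q=1+\sqrt\rho>2$, and let $q'\in(1,2)$ be its conjugate exponent.

**Lemma 5.2 (Gaussian decay).** *If $F$ is a linear combination of coordinates indexed by suffixes of $s$ words, then for all $\omega\in\mathbb R$,*

$$
|\mathbb E[F(W)e^{\mathrm i\omega G}]|\le C\sqrt s\,e^{-c\omega^2}\|F(W)\|_{L^{q'}}.
$$

*The constants depend only on $a$.*

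*Proof.* Since $F\in\mathcal H_V$, Hölder's inequality bounds the left side by $\|F\|_{L^{q'}}\|\Pi_Ve^{\mathrm i\omega G}\|_{L^q}$. We have

$$
e^{\mathrm i\omega G}=e^{-\omega^2/2}\sum_k\frac{(\mathrm i\omega)^k}{\sqrt{k!}}H_k(G).
$$

By hypercontractivity [13, Theorem 1.4.1], $\|\cdot\|_{L^q}\le(q-1)^{k/2}\|\cdot\|_{L^2}$ on the $k$-th chaos. Therefore, by Cauchy–Schwarz and (5.3),

$$
\|\Pi_Ve^{\mathrm i\omega G}\|_{L^q}\le e^{-\omega^2/2}\sum_k\frac{|\omega|^k\rho^{-k/4}}{\sqrt{k!}}(\rho^k\pi_k)^{1/2}\le\sqrt{Cs}\,e^{-(1-\rho^{-1/2})\omega^2/2}.\qquad∎
$$

### 5.3 Step III: The Risk Lower Bound

We now prove Theorem 3.4 by conditioning on everything except a short final part of the query.

**Conditioning.** Let $\tau\in(0,1)$ be a constant chosen below, and put $t_0=N+1-\tau$. Let $\mathcal G$ be generated by $(Z_t)_{t\le t_0}$, the label noise and the learner's randomness. For every $K$, the learner's output $\widehat F$ is $\mathcal G$-measurable.

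Write $B_t=Z_{t_0+t}-Z_{t_0}$ for $0\le t\le\tau$. Then $\ell(X_{N+1})=\ell_0+\varsigma G$, where $\ell_0$ is $\mathcal G$-measurable and

$$
\varsigma^2=\int_{1-\tau}^1h^2\,dt\in(0,1],\qquad G=\varsigma^{-1}\int_0^\tau h(1-\tau+t)\langle a,dB_t\rangle.
$$

Both $\mathbb E|b(Z_{t_0})|$ and $\mathbb E|\ell_0|$ are bounded uniformly in $N$ and $\tau$. Hence there is a constant $r$ for which

$$
\mathcal E:=\{|b(Z_{t_0})|\le r,\ |\ell_0|\le r\}
$$

has probability at least $1/2$. We work conditionally on $\mathcal G$, on the event $\mathcal E$.

**Change of measure.** Let $\mathsf Q$ be the conditional law of $B$, and let $\mathsf P$ be Wiener measure on $[0,\tau]$. Girsanov's theorem for drifts of linear growth [10, §3.5] shows that these laws are equivalent, with

$$
\Lambda:=\frac{d\mathsf P}{d\mathsf Q}=e^{-\mathcal M+\langle\mathcal M\rangle/2},\qquad\mathcal M=\int_0^\tau\langle b(Z_{t_0}+B_t),dB_t\rangle.
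$$

Here $\langle\mathcal M\rangle=\int_0^\tau|b(Z_{t_0}+B_t)|^2dt\le2\tau\big(r^2+\mathrm{Lip}(b)^2\sup_{t\le\tau}|B_t|^2\big)$.

Set $\nu=q'/(2-q')>1$. Cauchy–Schwarz and the exponential supermartingale inequality give

$$
\mathbb E_{\mathsf P}\Lambda^\nu\le\big(\mathbb E_{\mathsf P}e^{-2\nu\mathcal M-2\nu^2\langle\mathcal M\rangle}\big)^{1/2}\big(\mathbb E_{\mathsf P}e^{(2\nu^2+\nu)\langle\mathcal M\rangle}\big)^{1/2}\le\big(\mathbb E_{\mathsf P}e^{3\nu^2\langle\mathcal M\rangle}\big)^{1/2}.
$$

The Brownian supremum has Gaussian tails, so we can fix $\tau$ small enough that the right side is bounded by a constant. Hölder's inequality then yields

$$
\mathbb E_{\mathsf P}\Lambda\le C,\qquad\|\cdot\|_{L^{q'}(\mathsf P)}\le C\|\cdot\|_{L^2(\mathsf Q)}. \tag{5.4}
$$

By Chen's identity, $F:=\widehat F(X_{N+1})/\varsigma$ is a linear combination of coordinates of $B$ indexed by suffixes of $s$ words. Put $\kappa=(K-\ell_0)/\varsigma$, so that $|\kappa|\le C$. The conditional risk at strike $K$ is $\varsigma^2\Delta_K^2$, where

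$$
\Delta_K:=\|F-(G-\kappa)_+\|_{L^2(\mathsf Q)}.
$$

**Testing at the kink.** Fix a smooth, real, even function $\chi$ supported in $\{1\le|\omega|\le2\}$, with $\int\chi=1$. Then $\zeta(u)=\int\chi(\omega)e^{\mathrm i\omega u}d\omega$ is a real Schwartz function with $\zeta(0)=1$. Define

$$
\Psi_\kappa:=\zeta''(\Omega(G-\kappa)),\qquad\Omega^2=C_1\log s,
$$

where $C_1$ is a large constant.

Under $\mathsf P$, $G$ is standard normal. Since $\int_0^\infty u\zeta''(u)\,du=1$ and $\varphi$ is Lipschitz,

$$
\mathbb E_{\mathsf P}[(G-\kappa)_+\Psi_\kappa]=\Omega^{-2}\int_0^\infty u\zeta''(u)\varphi(\kappa+u/\Omega)\,du=\Omega^{-2}\big(\varphi(\kappa)+O(\Omega^{-1})\big).
$$

On the other hand, $\Psi_\kappa$ involves only frequencies of modulus at least $\Omega$. Lemma 5.2 and (5.4) give

$$
|\mathbb E_{\mathsf P}[F\Psi_\kappa]|\le C\sqrt s\,e^{-c\Omega^2}(1+\Delta_K).
$$

For $C_1$ sufficiently large, it follows that either $\Delta_K\ge1$ or

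$$
c\,\Omega^{-2}\le\big|\mathbb E_{\mathsf P}[(F-(G-\kappa)_+)\Psi_\kappa]\big|\le\Delta_K\big(\mathbb E_{\mathsf P}[\Lambda\Psi_\kappa^2]\big)^{1/2}. \tag{5.5}
$$

**Averaging over strikes.** By Fubini's theorem and (5.4),

$$
\int_{-1}^1\mathbb E_{\mathsf P}[\Lambda\Psi_\kappa^2]\,dK\le\frac{\varsigma}{\Omega}\|\zeta''\|_{L^2(\mathbb R)}^2\,\mathbb E_{\mathsf P}\Lambda\le\frac C\Omega.
$$

The integrand is therefore at most $C/\Omega$ on a set of strikes of Lebesgue measure at least one. For these strikes, (5.5) or its alternative gives $\Delta_K^2\ge c\,\Omega^{-3}$. Integrating over $K$ and over $\mathcal E$, we conclude that

$$
\mathcal R(\widehat y)\ge c\,\Omega^{-3}\ge c(\log s)^{-3/2}.\qquad∎
$$

## 6 Conclusion

For the Asian and basket payoffs studied here, selecting signature coordinates gives the same order of accuracy for calls as truncation, and a polynomial rate requires an analytic payoff in the uniform setting. The Lasso term in (1.1) is therefore dominated by a logarithmic approximation error already for calls. A transformer can avoid this error by applying a nonlinearity to low-level features.

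Our bounds concern continuously observed paths in the given coordinates, and the constants have not been optimized. The mean square results require independent driving noises and at least two assets. We leave open the best $s$-term rate for correlated Brownian baskets and for the single-asset Asian call under Wiener measure.

## Appendix A: Proof of Corollary 3.2

We use three classical results of Jackson and Bernstein [5]. Lipschitz functions have best polynomial approximation error $O(1/n)$. For $|t|$ on $[-1,1]$, this error is at least $c/n$. The error on a closed interval decays geometrically if and only if the function extends analytically to a neighbourhood of that interval.

For part 1, choose $\theta\in(|K|,1)$ and restrict to a subinterval centered at $K$. Since $(t-K)_+=(|t-K|+t-K)/2$, we get $E_n(g;\theta)\ge c/n$, while $E_n(g;1)\le C/n$. Theorem 3.1 gives the claim for large $s$. Monotonicity of $\epsilon_s$ extends it to all $s\ge2$.

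For part 2, apply Theorem 3.1 with $s=\lfloor e^{n/C_\theta}\rfloor$. A polynomial rate in $s$ makes $E_n(g;\theta)$ decay geometrically for every $\theta<1$, so $g$ is analytic on $(-1,1)$. The converse follows from the upper bound in Theorem 3.1.

For part 3, if $s\le N$ then $\epsilon\ge\epsilon_N(g)\ge c/\log N$. If $s>N$, then $\sigma^2s/N>\sigma^2$. ∎

## Appendix B: Proof of Corollary 3.5

### B.1 A Two-Layer Transformer

In the format of [4], a token is $[\psi;y;v;b_{\rm d};b_{\rm q}]$. Here $\psi$ is the pruned signature, $y$ is the label (zero for the query), and $v$ is a workspace initialized at zero. The flags $b_{\rm d}$ and $b_{\rm q}$ mark demonstrations and the query. The prompt begins with a zero token. Each layer applies residual causal softmax attention followed by a residual ReLU network without biases. The output is the $y$ coordinate of the last token.

At level two, $\ell$ is linear in $\psi$: it equals $\sum_ia_iS^i$ or $\sqrt3\sum_ia_i(S^i-S^{0i})$. Choose the layers as follows.

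1. The first attention block has zero value matrix. The first MLP writes $(2b_{\rm d}+2b_{\rm q}-\ell)_+$ into $v_1$.
2. The second attention block has query $b_{\rm q}$, key $-(\log N)v_1$, and value $\ell-y$, which it writes into $v_2$. The second MLP adds $(\ell-v_2)_+$ to $y$.

Write $\ell_i=\ell(X_i)$, $\mu_i=N^{-(2-\ell_i)_+}$ and $D=1+\sum_{i\le N+1}\mu_i$. The output is $(\ell_{N+1}-\widehat K)_+$, where

$$
\widehat K=\frac1D\Big(\sum_{i\le N}\mu_i(\ell_i-Y_i)+\mu_{N+1}\ell_{N+1}\Big).
$$

We have $\ell_i-Y_i=K-(K-\ell_i)_+-\xi_i$, and $\mu_i\le1/N$ whenever $\ell_i<K$. Hence

$$
D(\widehat K-K)=-\sum_{i\le N}\mu_i\xi_i+\Gamma,\qquad|\Gamma|\le3+|\ell_{N+1}|+\frac1N\sum_{i\le N}|\ell_i|,
$$

where $\Gamma$ does not depend on the noise.

The $\ell_i$ are independent standard normals and $D\ge1+\#\{i\le N:\ell_i\ge2\}$. A Chernoff bound gives $\mathbb ED^{-j}\le C_jN^{-j}$ for each $j\geq1$. Using $\sum_i\mu_i^2\le D$, we obtain

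$$
\mathbb E_K(\widehat K-K)^2\le\sigma^2\,\mathbb ED^{-1}+(\mathbb E\Gamma^4)^{1/2}(\mathbb ED^{-4})^{1/2}\le C\Big(\frac{\sigma^2}N+\frac1{N^2}\Big). \tag{B.1}
$$

The payoff is $1$-Lipschitz in the strike, which proves part 1.

### B.2 Sparse Learners and Inexact Lasso

The lower bound in part 2 is Theorem 3.4. For the upper bound, set $\mu_{N+1}=0$ in the definitions of $D$ and $\widehat K$. The estimate then uses only the demonstrations, and (B.1) still holds.

Let $Q$ be the Hermite projection of $(\cdot-\widehat K)_+$ onto degrees at most $c\log N$. By (2.2), $Q\circ\ell\in\Sigma_N$. The projection is a contraction and the query is independent of the demonstrations. The risk at strike $K$ is therefore at most

$$
R_{c\log N}\big((\cdot-K)_+\big)+\mathbb E_K(\widehat K-K)^2\le C(\log N)^{-3/2}.
$$

For part 3, we use Maurey's sampling argument [14]. The hypothesis gives $\lambda\|\widehat\beta\|_1\le\frac1{2N}\sum_iY_i^2$, so $\mathbb E_K\|\widehat\beta\|_1^2\le CN^{2A}$. Brownian signature coordinates satisfy $\sup_w\mathbb E\,S^w(W)^2<\infty$ [1, Proposition 2.6].

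Draw $s=\lceil N^{2A+1}\rceil$ words independently, choosing $w$ with probability $|\widehat\beta_w|/\|\widehat\beta\|_1$, and set

$$
\widetilde F=\frac{\|\widehat\beta\|_1}s\sum_{j=1}^s\operatorname{sign}(\widehat\beta_{w_j})S^{w_j},
$$

with $\widetilde F=0$ if $\widehat\beta=0$. This is an $s$-sparse learner whose mean over the sampled words is $\sum_w\widehat\beta_wS^w$. By independence of the query, the two predictions differ in mean square by at most $C\,\mathbb E_K\|\widehat\beta\|_1^2/s\le C/N$. Theorem 3.4 and the triangle inequality give part 3. ∎
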